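\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bD}{\mathbf{D}}

\title{The Averaged Regularizer of Stochastic ADMM\\ for Nonconvex Sparse Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what the plain stochastic alternating direction method of multipliers (S-ADMM) converges to when the regularizer is nonconvex. The method uses one sample per iteration, a fixed penalty $\rho$ and a decreasing stepsize. For separable truncated convex regularizers, we prove that its limit points are critical for a different problem, with an explicit averaged regularizer. This holds for every $\rho>0$ and every constraint matrix. In particular, the $\ell_0$ penalty $\mu\mathbf 1\{a\ne0\}$ is replaced by
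\[
\sum_{k\ge1}\min\Big\{\frac{\rho a^2}{4},\frac{\mu}{2k^2}\Big\},
\]
whose height is $\pi^2\mu/12$. For the $\ell_0$ penalty with the identity constraint matrix, we further show that gradient noise halves the threshold below which a coordinate can remain at zero. We also find the sharp condition on $\rho$ that makes a limit point stationary for the original problem. Separability cannot be dropped: under a cardinality constraint, S-ADMM almost surely fails to converge on a strongly convex quadratic in two variables.
\end{abstract}

\section{Introduction}
The alternating direction method of multipliers (ADMM) is a standard way to fit a smooth loss together with a structured regularizer \citep{boyd}. When the loss is an average over many samples, the stochastic ADMM (S-ADMM) of \citet{ouyang} replaces it at each iteration by the linearization of one term. It keeps the penalty parameter fixed and suppresses the gradient noise by decreasing the primal stepsize.

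Many useful regularizers, such as the $\ell_0$ and capped-$\ell_1$ penalties, are nonconvex. Deterministic ADMM handles them under rank conditions when the penalty is large \citep{lipong,wyz,bot}. For Lipschitz prox-regular regularizers, \citet{lin} recently replaced the rank conditions by a local error bound. \citet{hcl} proposed stochastic ADMMs with variance reduction for nonconvex problems. Later work improved the complexity and widened the class of gradient estimators \citep{hc,hch,bian,zeng,jin}. To reach arbitrary accuracy, these analyses make the gradient error small, either by variance reduction or by large batches.

Much less is known when the gradient error stays large. \citet{zhou} and \citet{guo} derived continuous-time models of stochastic ADMM that are driven by the original objective. \citet{xiao} proved almost sure convergence of nonsmooth Lagrangian methods with a modified multiplier update. \citet{hcl} kept the unmodified S-ADMM as their baseline. They argued that it cannot converge with a constant stepsize (their Theorem 17), ran it with stepsize $1/(2\sqrt t)$, and left its convergence to future work.

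We ask \emph{which problem this baseline solves}. We use the splitting from their experiments,
\begin{equation}\label{eq:problem}
\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax-y=0,\qquad f=\frac1n\sum_{i=1}^nf_i,
\end{equation}
where $A\in\R^{d\times p}$, the $f_i$ are smooth and possibly nonconvex, and $g$ is nonconvex. As the stepsize decreases, $x$ slows down, but $y$ and the multiplier do not. If the proximal map of $g$ has a jump, they can oscillate forever, and $x$ responds only to their time average. This average need not be a subgradient of $g$. We make three contributions.
\begin{itemize}
\item[1)] For separable truncated convex $g$, we compute the average and show that it derives from a new regularizer. We prove that the resulting objective converges along bounded runs of S-ADMM, and that all limit points are critical for it (Theorem~\ref{thm:main}). Neither $A$ nor the penalty is restricted.
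\item[2)] For $g=\mu\|\cdot\|_0$ and $A=I$, we show that gradient noise of any positive size eliminates two families of critical points (Theorem~\ref{thm:l0}). As a result, a limit point $\bar x$ is stationary for \eqref{eq:problem} whenever $\rho>8\|\nabla f(\bar x)\|_\infty^2/\mu$. The constant $8$ is sharp, and no lower bound on the ratio of $\rho$ to the smoothness constant can replace this condition.
\item[3)] For a cardinality constraint, we give a strongly convex quadratic on which the iterates are bounded but almost surely do not converge, from every starting point (Theorem~\ref{thm:card}).
\end{itemize}
To our knowledge, the limit of S-ADMM has not been identified before for these regularizers. Our results are asymptotic, and we claim no rate.

Several tools come from earlier work. Averaging over a fast motion that does not settle is classical \citep{artstein}. Our descent argument follows the differential inclusion method of \citet{bhs} and \citet{davis}, and the averaged multiplier is a conservative field in the sense of \citet{bolte}. The fast recursion has the form of sigma-delta modulation \citep{gray} and of error feedback \citep{stich}. The avoidance of unstable points is in the spirit of \citet{pemantle}, and the slow diffusion of energy behind Lemma~\ref{lem:heat} is familiar from \citet{fw}.

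\subsection{Organization}
Section 2 recalls S-ADMM and computes the averaged regularizers. Section 3 states the convergence and divergence results. Section 4 works out three examples, and Section 5 concludes. The proofs are collected in the appendices.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_Q^2=x^TQx$, and $\|x\|_0$ for the number of nonzero entries. The $j$-th entry of $x_t$ is $x_{t,j}$, and $\partial_jf$ is a partial derivative. For a convex function $\psi$, $\partial\psi$ is its subdifferential. The $\sigma$-field generated by the sample indices $i_0,\dots,i_{t-1}$ is $\cF_t$, and $\E_t=\E[\,\cdot\mid\cF_t]$.

\section{Stochastic ADMM and Its Averaged Regularizers}
Algorithm~\ref{alg} is the S-ADMM of \citet{hcl} for problem \eqref{eq:problem}, with stepsize $1/\eta_t$. Their experiments correspond to $\alpha=1/2$ and $Q=I$. Ties in the $y$-update may be broken by any rule that depends only on the past.

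\begin{algorithm}[htb]
\caption{S-ADMM with a decreasing stepsize}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, $\lambda_0$, $\rho>0$, $Q\succ0$, and $\eta_t=\eta(t+1)^\alpha$ with $\eta>0$, $0<\alpha<1$;
\FOR{$t=0,1,2,\dots$}
\STATE $y_{t+1}\in\arg\min_y\ g(y)+\frac\rho2\|Ax_t-y-\lambda_t/\rho\|^2$;
\STATE Draw $i_t$ uniformly from $\{1,\dots,n\}$, independently of the past;
\STATE $x_{t+1}=\arg\min_x\ \nabla f_{i_t}(x_t)^Tx+\frac{\eta_t}2\|x-x_t\|_Q^2+\frac\rho2\|Ax-y_{t+1}-\lambda_t/\rho\|^2$;
\STATE $\lambda_{t+1}=\lambda_t-\rho(Ax_{t+1}-y_{t+1})$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

To separate the slow and fast variables, put
\[
w_t=Ax_t-\frac{\lambda_t}\rho,\qquad u_t=w_t-y_{t+1},\qquad \gamma_t=\frac{\rho}{\eta_t+\rho},\qquad \zeta_t=\frac{\nabla f(x_t)-\nabla f_{i_t}(x_t)}\rho .
\]
Steps 5 and 6 become
\begin{align}
(\eta_tQ+\rho A^TA)(x_{t+1}-x_t)&=-\nabla f(x_t)-\rho A^Tu_t+\rho\zeta_t,\label{eq:slow}\\
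w_{t+1}&=u_t+A(2x_{t+1}-x_t).\label{eq:fast}
\end{align}
Thus $g$ acts on $x$ only through the proximal residual $u_t$. In the rest of this section we freeze $Ax_t$ and compute the time average of $\rho u_t$.

\subsection{Truncated Convex Regularizers}
Let
\begin{equation}\label{eq:class}
g(y)=\sum_{j=1}^d\phi(y_j),\qquad\phi=\min\{\psi,\mu\},
\end{equation}
where $0<\mu<\infty$ and $\psi:\R\to[0,\infty]$ is closed and convex with $\psi(0)=0$. This class contains the $\ell_0$, capped-$\ell_1$ and truncated quadratic penalties, as well as the zero-one and ramp losses. Define
\[
e(w)=\min_y\Big\{\psi(y)+\frac\rho2(w-y)^2\Big\},\qquad r=\frac{e'}\rho,\qquad \cI=\{e\le\mu\},\qquad h=\sqrt{2\mu/\rho}.
\]
The function $r$ is the proximal residual of $\psi$. It is nondecreasing and $1$-Lipschitz, $r(0)=0$, and
\begin{equation}\label{eq:fixed}
r(u+a)=u\iff\rho u\in\partial\psi(a).
\end{equation}
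The set $\cI$ is a closed interval with $0$ in its interior. Comparing the two branches of $\phi$ in step 3 gives $u_{t,j}\in R(w_{t,j})$, where
\[
R(w)=\begin{cases}\{r(w)\},&w\text{ in the interior of }\cI,\\ \{r(w),0\},&w\text{ an endpoint of }\cI,\\ \{0\},&w\notin\cI.\end{cases}
\]
The graph of $R$ is closed. Its values lie in $[-h,h]$, because $\frac\rho2r(w)^2\le e(w)$.

A \emph{frozen orbit at $a\in\R$} is a sequence in $[-h,h]$ with $u_{k+1}\in R(u_k+a)$. Taking extrema over all such orbits, set
\[
D^-(a)=\lim_{N\to\infty}\min\frac\rho N\sum_{k<N}u_k,\qquad D^+(a)=\lim_{N\to\infty}\max\frac\rho N\sum_{k<N}u_k,
\]
and $D(a)=[D^-(a),D^+(a)]$. The \emph{averaged regularizer} is
\[
\bar\phi(a)=\int_0^aD^+(s)\,ds .
\]

\begin{lemma}\label{lem:field}
The limits above exist, and the following statements hold.
\begin{itemize}
\item[(a)] Fix $a$ and $\epsilon>0$. For every large $N$ there is $\delta>0$ with this property: if $|u_0|\le h$, $u_{k+1}\in R(u_k+a_k)$ and $|a_k-a|\le\delta$ for $k<N$, then $\frac\rho N\sum_{k<N}u_k$ is within $\epsilon$ of $D(a)$.
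\item[(b)] Let $v_0=0$, $v_{k+1}=r(v_k+a)$ and $m=\inf\{k\ge0:v_k+a\notin\cI\}$. For all $a$ outside a countable set $\cN$, we have $D(a)=\{\bar\phi'(a)\}$ and
\begin{equation}\label{eq:formula}
\bar\phi'(a)=\begin{cases}\dfrac\rho{m+1}\displaystyle\sum_{k=0}^mv_k,&m<\infty,\\[2ex] \psi'(a),&m=\infty.\end{cases}
\end{equation}
\item[(c)] If $\psi$ is piecewise linear-quadratic, $\cN$ can be chosen so that $\bar\phi$ is a polynomial of degree at most two near each $a\notin\cN$.
\end{itemize}
\end{lemma}

Appendix~\ref{app:field} proves the lemma. Formula \eqref{eq:formula} says that the multiplier runs the method of multipliers for the convex function $\psi$, and restarts from zero each time the truncation becomes the cheaper branch.

\subsection{The $\ell_0$ Penalty}
When $\psi$ is the indicator function of $\{0\}$, we have $g=\mu\|\cdot\|_0$, and step 3 is hard thresholding at level $h$.

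\begin{lemma}\label{lem:l0}
For the $\ell_0$ penalty,
\begin{equation}\label{eq:l0}
\bar\phi(a)=\sum_{k=1}^\infty\min\Big\{\frac{\rho a^2}4,\frac\mu{2k^2}\Big\}.
\end{equation}
For $a\neq0$, $D(a)$ is the convex hull of the one or two numbers $\rho ka/2$, where $k\ge0$ is an integer with $k|a|\le h\le(k+1)|a|$. Moreover, $D(0)=[-\rho h,\rho h]$.
\end{lemma}

The proof is in Appendix~\ref{app:l0}, which also derives the other rows of Table~\ref{tab}. The function \eqref{eq:l0} is strongly convex between consecutive points $h/k$ and has a concave kink at each of them. It equals $\pi^2\mu/12$ for $|a|\ge h$, whatever the value of $\rho$. It is therefore neither the convex envelope of $\phi$, which is zero, nor the relaxation $\mu-\frac\rho2(h-|a|)_+^2$ of \citet{soubies}. Its slopes at the origin are $\pm\rho h/2$, so $D(0)$ is twice as wide as its subdifferential there. Section~\ref{sec:l0} shows that noise closes this gap.

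\begin{table}[htb]
\centering
\caption{Three regularizers and their averages. The last row assumes $\rho\ge3\kappa/(2\theta)$.}\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}\hline
Name&$\phi(a)$&$\bar\phi(a)$\\\hline
$\ell_0$&$\mu\mathbf 1\{a\ne0\}$&$\sum_{k\ge1}\min\{\rho a^2/4,\ \mu/(2k^2)\}$\\\hline
zero-one&$\mu\mathbf 1\{a>0\}$&$\sum_{k\ge1}\min\{\rho a_+^2/4,\ \mu/(2k^2)\}$\\\hline
capped-$\ell_1$&$\kappa\min\{|a|,\theta\}$&$\frac\kappa2\min\{|a|,\theta-\frac\kappa{2\rho}\}+\frac\kappa2\min\{|a|,\theta+\frac\kappa{2\rho}\}$\\\hline
\end{tabular}
\end{table}

\subsection{The Cardinality Constraint}
Cardinality constraints are used, for example, in ADMM-based network pruning \citep{zhang}. They are not separable. Let $g$ be the indicator function of $\{y\in\R^2:\|y\|_0\le1\}$. Then $u_t$ is obtained from $w_t$ by setting an entry of largest modulus to zero. Freeze $Ax_t=a$ with $0<a_2<a_1<3a_2$. The residual has the periodic orbit
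\begin{equation}\label{eq:cycles}
(a_1,0),\,(0,a_2)\quad\text{if }a_1<2a_2,\qquad\qquad(a_1,0),\,(0,a_2),\,(0,2a_2)\quad\text{if }a_1>2a_2 .
\end{equation}
The two averages are $J_-a$ and $J_+a$, where $J_-=\operatorname{diag}(\frac12,\frac12)$ and $J_+=\operatorname{diag}(\frac13,1)$. Each is a gradient field. On the line $a_1=2a_2$, however, their difference is parallel to $(2,-3)$, while the normal to the line is $(1,-2)$. The two pieces therefore have no common continuous potential.

\section{Convergence Analysis}
For $g$ of the form \eqref{eq:class}, put
\[
F(x)=f(x)+\sum_{j=1}^d\bar\phi\big((Ax)_j\big),\qquad\bD(a)=D(a_1)\times\dots\times D(a_d).
\]

\begin{definition}
A point $x$ is \emph{critical} for the averaged objective $F$ if $0\in\nabla f(x)+A^T\bD(Ax)$.
\end{definition}

\begin{assumption}\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:g}
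The regularizer has the form \eqref{eq:class}.
\end{assumption}
\begin{assumption}\label{as:sard}
The set of values of $F$ at its critical points has empty interior.
\end{assumption}

Assumption~\ref{as:sard} is the usual weak Sard condition \citep{bhs,davis}. The next lemma, proved in Appendix~\ref{app:sard}, verifies it for sufficiently smooth losses and all the penalties named after \eqref{eq:class}.

\begin{lemma}\label{lem:sard}
Assumption~\ref{as:sard} holds if $f$ is of class $C^p$ and $\psi$ is piecewise linear-quadratic.
\end{lemma}

We work on the event $\cB=\{\sup_t\|x_t\|<\infty\}$. This event is certain if each $\nabla f_i(x)-Hx$ is bounded for some $H\succ0$, as for the sigmoid loss with a ridge term in \citet{hcl}. Indeed, $u_t$ is bounded, so \eqref{eq:slow} shows that $\|x_t\|_Q$ decreases whenever $t$ and $\|x_t\|$ are both large.

The analysis proceeds in three stages.
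\begin{itemize}
\item Over about $1/\gamma_t$ iterations, $x_t$ follows a differential inclusion driven by $\bD$.
\item For separable regularizers, $F$ decreases along this inclusion.
\item Near particular equilibria, we examine shorter time scales and show that the noise forces an exit.
\end{itemize}

\subsection{Convergence Analysis for Truncated Convex Regularizers}
Let $X$ be the piecewise linear curve with $X(\gamma_0+\dots+\gamma_{t-1})=x_t$. A \emph{limit curve} is a locally uniform limit $\bar X:\R\to\R^p$ of translates $X(\tau_k+\cdot)$ with $\tau_k\to\infty$. In the next lemma, $g$ is arbitrary and $\bD$ is any map with compact convex values.

\begin{lemma}\label{lem:avg}
Under Assumption~\ref{as:smooth}, the following holds almost surely. Suppose that $(x_t,u_t)$ is bounded. Suppose also that, for every limit point $\bar x$ of $(x_t)$ and every $\epsilon>0$, there are $N$ and $\delta>0$ such that
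\begin{equation}\label{eq:av}
\operatorname{dist}\Big(\frac\rho N\sum_{k=t}^{t+N-1}u_k,\ \bD(A\bar x)\Big)\le\epsilon\quad\text{for all large $t$ with }\|x_t-\bar x\|\le\delta .
\end{equation}
Then $X$ is Lipschitz, and every limit curve satisfies, almost everywhere,
\begin{equation}\label{eq:di}
-\rho Q\bar X'\in\nabla f(\bar X)+A^T\bD(A\bar X).
\end{equation}
\end{lemma}

Appendix~\ref{app:avg} contains the proof. Together with a chain rule for $\bar\phi$, the lemma gives our first main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:sard} hold, and let $A$, $Q\succ0$ and $\rho>0$ be arbitrary. Almost surely on $\cB$, the sequence $F(x_t)$ converges, every limit point of $(x_t)$ is critical for $F$, and
\begin{equation}\label{eq:still}
\lim_{s\to\infty}\ \max_{|t-s|\le T/\gamma_s}\|x_t-x_s\|=0\qquad\text{for every }T>0 .
\end{equation}
\end{theorem}

The theorem is proved in Appendix~\ref{app:main}. Since it needs no rank condition, it covers the graph-guided matrix $A=[G;I]$.

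\subsection{Convergence Analysis for the $\ell_0$ Penalty}\label{sec:l0}
In this subsection $A=Q=I$ and $g=\mu\|\cdot\|_0$, and Assumptions~\ref{as:smooth} and~\ref{as:sard} hold. Equation \eqref{eq:slow} reads
\begin{equation}\label{eq:id}
x_{t+1}=x_t+\gamma_t\big(-\nabla f(x_t)/\rho-u_t+\zeta_t\big).
\end{equation}
Fix a coordinate $j$, and let $V_j(x)=\frac1n\sum_i(\partial_jf_i(x)-\partial_jf(x))^2$ be its noise variance.

Without noise, this coordinate can rest at zero whenever $|\partial_jf|<\rho h$. The next two lemmas show that, with noise, it cannot do so above $\rho h/2$. The first says that in this range the hard threshold must stay inactive. The second says that the noise keeps activating it.

\begin{lemma}\label{lem:lock}
Almost surely on $\cB$, the following holds. If $t_k\to\infty$, $x_{t_k}\to\bar x$ and $|\partial_jf(\bar x)|>\rho h/2$, then $x_{t_k,j}=O(\sqrt{\gamma_{t_k}})$, and $y_{t_k+1,j}=0$ for all large $k$.
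\end{lemma}

\begin{lemma}\label{lem:heat}
For an integer $K\ge1$, call a time $t$ \emph{$K$-quiet} if
\[
\|x_t\|\le K,\qquad V_j(x_t)\ge1/K,\qquad|x_{t,j}|\le K\sqrt{\gamma_t},\qquad y_{t+1,j}=0 .
\]
There is a constant $T_K$ such that, for all large $s$,
\[
\mathbb P\big(\text{every }t\in[s,s+T_K/\gamma_s]\text{ is $K$-quiet}\mid\cF_s\big)\le1/2 .
\]
\end{lemma}

These lemmas are proved in Appendices~\ref{app:lock} and~\ref{app:heat}. We next turn to the kinks $\pm h/k$, where the residual chooses between two cycles. The same structure appears in \eqref{eq:cycles}, so we describe it for the iteration \eqref{eq:id} with any $g$.

\begin{definition}\label{def:switch}
Fix $x^*$ and put $\zeta^i=(\nabla f(x^*)-\nabla f_i(x^*))/\rho$. Consider the times $t\in[s,s+1/\gamma_s]$ before $x_t$ leaves the ball of radius $\delta$ around $x^*$. Write $o(1)$ for terms that tend to zero uniformly as $\delta\to0$ and $s\to\infty$.

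We call $x^*$ a \emph{repelling switch} if there are a vector $\nu$, integers $\ell_\pm\ge1$, and constants $b_\pm>0$, $c_1,\dots,c_n$, $C$ with the following properties. After at most $C$ steps, these times split at stopping times into cycles of type $+$ or $-$, of length $\ell_+$ or $\ell_-$. With $q_t=\nu^T(x_t-x^*)/\gamma_s$:
\begin{itemize}
\item[(i)] The type of the cycle starting at $t$ is the sign of a variable $Z_t$, whenever $Z_t\neq0$. We have $|Z_t-q_t|\le C$. If the first $\min\{\ell_+,\ell_-\}$ indices drawn in the cycle all equal $i$, then $Z_t=q_t+c_i+o(1)$.
\item[(ii)] Over a cycle of type $\pm$ starting at $t$, we have $q_{t+\ell_\pm}-q_t=\pm b_\pm+\sum_{k=t}^{t+\ell_\pm-1}\nu^T\zeta_k+o(1)$.
\item[(iii)] There are indices $i_+,i_-$ with $\nu^T\zeta^{i_+}\ge0\ge\nu^T\zeta^{i_-}$ and $c_{i_+}>c_{i_-}$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:switch}
Let $x^*$ be a repelling switch. There are $\delta,\pi_0>0$ such that, for all large $s$,
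\[
\mathbb P\big(\|x_t-x^*\|>\delta\text{ for some }t\in[s,s+1/\gamma_s]\mid\cF_s\big)\ge\pi_0 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:switch}. These three lemmas sharpen Theorem~\ref{thm:main} as follows.

\begin{theorem}\label{thm:l0}
Let $A=Q=I$ and $g=\mu\|\cdot\|_0$, and let Assumptions~\ref{as:smooth} and~\ref{as:sard} hold. Almost surely on $\cB$, for every limit point $\bar x$ and every $j$ with $V_j(\bar x)>0$, one of the following holds:
\begin{itemize}
\item[(a)] $\bar x_j=0$ and $|\partial_jf(\bar x)|\le\rho h/2$;
\item[(b)] $\partial_jf(\bar x)+\frac\rho2k\bar x_j=0$ for an integer $k\ge0$ with $k|\bar x_j|\le h\le(k+1)|\bar x_j|$.
\end{itemize}
\end{theorem}

Appendix~\ref{app:thml0} proves the theorem. Conditions (a) and (b) are first-order conditions for the regularizer \eqref{eq:l0}, and they do not depend on the size of the noise.

A point $\bar x$ is stationary for $f+\mu\|\cdot\|_0$ if $\partial_jf(\bar x)=0$ whenever $\bar x_j\ne0$. Only case (b) with $k\ge1$ violates this, and in that case
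\[
|\partial_jf(\bar x)|\ge\frac{\rho h}2\cdot\frac k{k+1}\ge\frac{\rho h}4=\sqrt{\mu\rho/8}.
\]
This proves the next statement.

\begin{corollary}\label{cor}
In Theorem~\ref{thm:l0}, suppose that $V_j(\bar x)>0$ for all $j$. If $\rho>8\|\nabla f(\bar x)\|_\infty^2/\mu$, then $\bar x$ is stationary for $f+\mu\|\cdot\|_0$, and its nonzero entries have modulus at least $h$.
\end{corollary}

\subsection{Divergence under a Cardinality Constraint}
Theorem~\ref{thm:main} holds however small $\rho$ is compared with $L$. We now show that it has no analogue for the cardinality constraint. Let $x^*=(2,1)^T$ and $z=x-x^*$, and define two samples by
\begin{equation}\label{eq:quad}
f_{1,2}(x)=\rho\Big(\frac12z^THz-\bar u^Tz\pm z_1\Big),\qquad H=20\begin{pmatrix}82&-135\\-135&226\end{pmatrix},\qquad\bar u=\begin{pmatrix}5/6\\3/4\end{pmatrix}.
\end{equation}
They are strongly convex, since $H=20I+180\,(3,-5)^T(3,-5)$.

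\begin{theorem}\label{thm:card}
Apply Algorithm~\ref{alg} with $A=Q=I$ to \eqref{eq:quad}, with $g$ the indicator function of $\{\|y\|_0\le1\}$. For every $\eta$, $\alpha$ and starting point, $(x_t,y_t,\lambda_t)$ is bounded, and $(x_t)$ almost surely does not converge.
\end{theorem}

The proof is in Appendix~\ref{app:card}. It shows that the averaged inclusion has exactly one equilibrium in the region that absorbs the iterates, and that this equilibrium is a repelling switch.

\section{Examples}
We solve three scalar problems exactly. In each, $A=Q=1$, $g=\|\cdot\|_0$ and $\rho=2$, so that $\mu=h=1$. There are two samples $f_{1,2}(x)=f(x)\pm\sigma x$ with $\sigma>0$. Since $f$ is a strongly convex quadratic, the assumptions hold and $\cB$ is certain.

\subsection{A Nonstationary Limit from Every Starting Point}
Let $f(x)=\frac L2x^2-\frac{L+3}2x$ with $L>3$. Case (a) of Theorem~\ref{thm:l0} is impossible. Case (b) requires $\bar x=(L+3)/(2L+2k)$ and $k\bar x\le1\le(k+1)\bar x$, which holds only for $k=1$. Hence
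\[
x_t\to\bar x=\frac{L+3}{2L+2}\qquad\text{almost surely}.
\]
For $L=5$ the limit is $2/3$, whereas the stationary points of the original problem are $0$ and $4/5$. Since $y_t\notin(0,1)$, we also have $\liminf|x_t-y_t|\ge1/3$, so the iterates do not become feasible. As $L\to\infty$, $8f'(\bar x)^2/\mu=8\bar x^2$ tends to $\rho$. The constant $8$ in Corollary~\ref{cor} is therefore sharp.

\subsection{A Nonstationary Limit for Every Ratio $\rho/L$}
Let $L>0$ be arbitrary, $f(x)=\frac L2(x-\frac34)^2-\frac34x$ and $\sigma\le L/20$. Start from $x_0=3/4$ and $\lambda_0=0$, and take $\eta$ large, so that $\gamma_0$ is small. As long as $|x_t-\frac34|\le\frac18$, we have $u_t=x_t+O(\gamma_0)$ for even $t$ and $u_t=0$ for odd $t$. Put
\[
z_t=x_t-\frac34+\frac38\sum_{s<t}(-1)^s\gamma_s .
\]
The alternating sum lies in $[0,\gamma_0]$, and \eqref{eq:id} gives
\[
|z_{t+1}|\le(1-\gamma_tL/2)|z_t|+\gamma_t\big(L/40+O(\gamma_0)\big).
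\]
By induction, $|z_t|\le\frac1{10}$ and $|x_t-\frac34|\le\frac18$ for all $t$. On this interval $F'(x)=(L+1)(x-\frac34)$. Theorem~\ref{thm:main} gives $x_t\to3/4$ almost surely, although $f'(3/4)\neq0$.

\subsection{A Global Minimizer That Is Never a Limit Point}
Let $f(x)=\frac12(x-\frac54)^2$. The origin is the unique global minimizer of $f+\|\cdot\|_0$. With $\lambda=-5/4$, it is a fixed point of the noiseless iteration. But $|f'(0)|>1=\rho h/2$. By Theorem~\ref{thm:l0}, for every $\sigma>0$ the origin is almost surely not a limit point, even if the algorithm starts there.

\section{Conclusions}
With a nonconvex regularizer, decreasing the stepsize of S-ADMM changes the problem being solved. For separable truncated convex regularizers we identified the new problem, and for the $\ell_0$ penalty we determined when its limit points are stationary for the original one. Under a cardinality constraint, the iterates may not converge at all. Three questions remain open: the rate in Theorem~\ref{thm:main}, the form of Theorem~\ref{thm:l0} for general $A$, and whether the divergence in Theorem~\ref{thm:card}, where $\rho$ is much smaller than $L$, can also occur when $\rho/L$ is large.

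\appendix
\section{Proof of Lemma~\ref{lem:field}}\label{app:field}
\begin{proof}
Let $M_N(a)$ be the maximum of $\sum_{k<N}u_k$ over frozen orbits at $a$. It is attained, because $R$ is bounded and has a closed graph. A shifted orbit is an orbit, so $M_{N+N'}\le M_N+M_{N'}$. Hence $D^+=\inf_N\rho M_N/N$ exists. The same reasoning applies to $D^-$.

(a) Choose $N$ so large that all frozen averages of length $N$ are within $\epsilon/2$ of $D(a)$. As $\delta\to0$, every cluster point of perturbed segments of length $N$ is a frozen segment. Compactness gives the claim. It also shows that $M_N$ is upper semicontinuous. Thus $D^+$ is upper semicontinuous, and likewise $D^-$ is lower semicontinuous. Wherever they agree, $D^+$ is continuous, so $D(a)=\{\bar\phi'(a)\}$.

(b) Each $v_k$ is a nondecreasing function of $a$, so $v_k+a$ is strictly increasing. Let $\cN$ consist of $0$, the points where $\partial\psi$ has more than one element, and the points where some $v_k+a$ is an endpoint of $\cI$. This set is countable.

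Take $a\notin\cN$ with $a>0$; the case $a<0$ follows by reflection. The map $S(u)=r(u+a)$ is nondecreasing and $1$-Lipschitz, and $v_k=S^k(0)$ is nondecreasing in $k$. Call a step of an orbit \emph{regular} if $u_k+a\in\cI$ and $u_{k+1}=S(u_k)$. Every other step leads to $0$. From $0$, the orbit must follow $v_0,v_1,\dots$, returning to $0$ after $v_m$ if $m<\infty$.

Suppose that $m<\infty$. If there were arbitrarily long segments of regular steps, compactness would give an infinite one. It would be monotone, and so would converge to a fixed point $u^*$ of $S$ with $u^*+a\in\cI$. Since $a>0$ and $\psi$ is minimized at $0$, \eqref{eq:fixed} gives $u^*\ge0$. Then $0\le v_k\le u^*$ and $v_k+a\in\cI$ for all $k$, a contradiction. Therefore every orbit enters the cycle $v_0,\dots,v_m$ within a bounded number of steps. This gives the first case of \eqref{eq:formula}.

Suppose that $m=\infty$. Then $v_k\le h$, so $v_k$ converges to a fixed point $u^*$ of $S$. By \eqref{eq:fixed} and $a\notin\cN$, this fixed point is unique and $\rho u^*=\psi'(a)$. The sequences $S^k(\pm h)$ are monotone and bounded, so they converge to $u^*$. By monotonicity, $S^k\to u^*$ uniformly on $[-h,h]$. An orbit has at most one step that is not regular, so the averages converge to $u^*$ uniformly over orbits.

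(c) Now $r$ and all the $v_k$ are piecewise affine. On each half-line, $m$ is a monotone function of $a$ with countably many values, so its level sets are intervals. Add to $\cN$ their endpoints and the breakpoints of $\psi$ and of all the $v_k$. Near any remaining point, the right side of \eqref{eq:formula} is affine.
\end{proof}

\section{Proof of Lemma~\ref{lem:l0}}\label{app:l0}
\begin{proof}
Here $r(w)=w$ and $\cI=[-h,h]$. At $a=0$, every constant sequence in $[-h,h]$ is an orbit, which gives $D(0)$.

Let $a>0$. Within $2h/a+1$ steps an orbit visits $0$. From then on it consists of cycles $0,a,\dots,ka$ with $ka\le h\le(k+1)a$, and every admissible $k$ can be chosen in every cycle. Such a cycle has mean $ka/2$, which gives $D(a)$. In particular, for almost every $a>0$,
\[
D^+(a)=\frac{\rho a}2\sum_{k\ge1}\mathbf 1\{a<h/k\}.
\]
Integrating term by term and using $\rho h^2=2\mu$ gives \eqref{eq:l0}. The case $a<0$ is symmetric.
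\end{proof}

For the zero-one loss, $r(w)=w_+$. The computation is unchanged for $a>0$, and \eqref{eq:formula} vanishes for $a<0$.

For the capped-$\ell_1$ penalty, put $c=\kappa/\rho\le2\theta/3$. Then $\cI=[-\theta-c/2,\theta+c/2]$, and $v_k=\min\{ka,c\}$ for $a>0$. If $0<a<\theta-c/2$, then $m=\infty$ and $\bar\phi'(a)=\kappa$. If $\theta-c/2<a<\theta+c/2$, then $v_1=c$, $m=1$ and $\bar\phi'(a)=\kappa/2$. If $a>\theta+c/2$, then $m=0$ and $\bar\phi'(a)=0$.

\section{Proof of Lemma~\ref{lem:sard}}\label{app:sard}
\begin{proof}
Take $\cN$ from Lemma~\ref{lem:field}(c). For a critical point $x$, let $W$ be the affine space of all $z$ with $(Az)_j=(Ax)_j$ for every $j$ such that $(Ax)_j\in\cN$. Only countably many spaces arise in this way.

On $W$, the terms of $F$ with these indices are constant. The remaining terms $\bar\phi((Az)_j)$ are polynomial near $x$, and for them $D=\{\bar\phi'\}$. Hence $F|_W$ is of class $C^p$ near $x$ and has zero derivative at $x$. Apply Sard's theorem on the open subset of each $W$ where $F|_W$ is of class $C^p$. The critical values then lie in a countable union of null sets.
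\end{proof}

\section{Proof of Lemma~\ref{lem:avg}}\label{app:avg}
\begin{proof}
We first record two facts that are also used later. Since $\alpha<1$,
\begin{equation}\label{eq:steps}
\gamma_t/\gamma_{t+1}=1+O(\gamma_t),\qquad\max_{|t-s|\le T/\gamma_s}|\gamma_t/\gamma_s-1|\to0\quad(s\to\infty).
\end{equation}
For each integer $K$, the variables $\zeta_t\mathbf 1\{\|x_t\|\le K\}$ are bounded martingale differences. By Azuma's inequality and the Borel--Cantelli lemma, almost surely on $\cB$ there is a finite $C$ such that
\begin{equation}\label{eq:noise}
\Big\|\sum_{k=s}^{t-1}\zeta_k\Big\|\le C\sqrt{(t-s)\log t}\qquad\text{for all }1\le s<t .
\end{equation}

Fix such a path with $(x_t,u_t)$ bounded. By \eqref{eq:slow},
\begin{equation}\label{eq:euler}
-\rho Q(x_{t+1}-x_t)=\gamma_t\big(\nabla f(x_t)+\rho A^Tu_t-\rho\zeta_t\big)+O(\gamma_t^2),
\end{equation}
so $X$ is Lipschitz. Let $\bar X=\lim X(\tau_k+\cdot)$ be differentiable at $\tau$. Then $\bar x=\bar X(\tau)$ is a limit point of $(x_t)$. Given $\epsilon$, take $N$ and $\delta$ from \eqref{eq:av}.

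For small $\vartheta>0$ and large $k$, all iterates with interpolation time in $[\tau_k+\tau,\tau_k+\tau+\vartheta]$ are within $\delta$ of $\bar x$. Sum \eqref{eq:euler} over them in blocks of length $N$. By \eqref{eq:steps} and \eqref{eq:noise}, the noise, the variation of $\gamma_t$, the $O(\gamma_t^2)$ terms and the incomplete block all contribute $o(1)$ as $k\to\infty$. Since $\bD(A\bar x)$ is convex,
\[
\operatorname{dist}\Big(-\rho Q\,\frac{\bar X(\tau+\vartheta)-\bar X(\tau)}\vartheta,\ \nabla f(\bar x)+A^T\bD(A\bar x)\Big)\le\|A\|\epsilon+O(\vartheta).
\]
Let $\vartheta\to0$ and then $\epsilon\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
On $\cB$, the residuals are bounded and $x_{t+1}-x_t\to0$. By \eqref{eq:fast}, Lemma~\ref{lem:field}(a) applies to each coordinate and gives \eqref{eq:av}. Thus every limit curve satisfies \eqref{eq:di}. By the Arzel\`a--Ascoli theorem, every sequence of translates has a subsequence converging to a limit curve.

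Let $\bar X$ be a limit curve and $a(\tau)=(A\bar X(\tau))_j$. A Lipschitz function has zero derivative almost everywhere on each of its level sets. Since $\cN$ is countable, $a'$ and $(\bar\phi\circ a)'$ both vanish almost everywhere on $\{a\in\cN\}$. Elsewhere, $D(a)=\{\bar\phi'(a)\}$. So, for almost every $\tau$, we have $(\bar\phi\circ a)'=\omega a'$ for all $\omega\in D(a)$. Summing over $j$ and using \eqref{eq:di}, we get
\begin{equation}\label{eq:descent}
(F\circ\bar X)'=-\rho\|\bar X'\|_Q^2\qquad\text{almost everywhere}.
\end{equation}

Suppose that $F(x_t)$ does not converge. By Assumption~\ref{as:sard}, there are numbers
\[
\liminf F(x_t)<c<c'<\limsup F(x_t)
\]
such that $c$ is not a critical value. The Lipschitz function $F\circ X$ crosses upward from $c$ to $c'$ infinitely often. Hence there are $\vartheta>0$ and $\tau_k\to\infty$ with $F(X(\tau_k))=c$ and $F\circ X\ge c$ on $[\tau_k,\tau_k+\vartheta]$. A corresponding limit curve is constant on $[0,\vartheta]$ by \eqref{eq:descent}. By \eqref{eq:di}, $\bar X(0)$ is then a critical point with value $c$, a contradiction.

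Therefore $F(x_t)$ converges, and $F$ is constant along every limit curve. By \eqref{eq:descent}, every limit curve is constant, which gives \eqref{eq:still}. Every limit point of $(x_t)$ is the value of such a curve, and so is critical by \eqref{eq:di}.
\end{proof}

\section{Proof of Lemma~\ref{lem:lock}}\label{app:lock}
In this appendix and the next, write $a_t=x_{t,j}$ and $\beta_t=-\partial_jf(x_t)/\rho$, and drop the index $j$ from $u_t$, $w_t$ and $\zeta_t$. Then
\begin{equation}\label{eq:scalar}
a_{t+1}=a_t+\gamma_t(\beta_t-u_t+\zeta_t),\qquad w_{t+1}=u_t+2a_{t+1}-a_t .
\end{equation}
Call $t$ a \emph{reset} if $y_{t+1,j}\ne0$. At a reset, $|w_t|\ge h$ and $u_t=0$. At all other times, $u_t=w_t\in[-h,h]$.

\begin{proof}
Fix a bounded path on which \eqref{eq:noise} and the conclusions of Theorem~\ref{thm:main} hold. By symmetry, assume that
\[
\beta:=-\partial_jf(\bar x)/\rho=h/2+4\epsilon,\qquad\epsilon>0 .
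\]
Lemma~\ref{lem:l0} gives $D(a)\subset[-\rho h/2,\rho h/2]$ for $a\ne0$. Since $\bar x$ is critical, $\bar x_j=0$. Put $\gamma=\gamma_{t_k}$ and $\xi_t=a_t/\sqrt\gamma$. On the window $|t-t_k|\le1/\gamma$, we have $a_t\to0$, $\beta_t\to\beta$ and $\gamma_t/\gamma\to1$ uniformly as $k\to\infty$, by \eqref{eq:still} and \eqref{eq:steps}.

\emph{Step 1: $\xi_t$ is bounded.} We claim that, for a large constant $M$ and all large $k$,
\begin{equation}\label{eq:run}
\xi_{t''}-\xi_{t'}\ge\epsilon\sqrt\gamma\,(t''-t')-1
\end{equation}
whenever $[t',t'']$ lies in the window and $|\xi_t|\ge M$ throughout $[t',t'']$.

On such an interval $a_t$ has constant sign. The increments $w_{t+1}-u_t=a_t+O(\gamma)$ have the same sign and modulus at least $M\sqrt\gamma/2$. A stretch without resets therefore lasts at most $5h/(M\sqrt\gamma)$ steps. During it, $a_t$ changes by $O(\sqrt\gamma/M)$, that is, by a factor $1+O(M^{-2})$.

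From one reset to the step before the next, $u_t$ is thus an arithmetic progression starting at $0$, up to factors $1+O(M^{-2})$. Since $u_t\le h$, its mean is at most $h/2+\epsilon$ when $M$ is large. The two incomplete stretches at the ends add at most $10h^2/(M\sqrt\gamma)$ to $\sum u_t$. By \eqref{eq:noise}, $|\sum\zeta_t|\le\epsilon(t''-t')+O(\log t_k)$. Summing \eqref{eq:scalar} gives
\[
\xi_{t''}-\xi_{t'}\ge(2\epsilon-o(1))\sqrt\gamma\,(t''-t')-10h^2/M-O(\sqrt\gamma\log t_k),
\]
which proves \eqref{eq:run}.

Now let $|t-t_k|\le1/(2\gamma)$. The steps of $\xi$ are $O(\sqrt\gamma)$. If $\xi_t\ge M+2$, induction with \eqref{eq:run} keeps $\xi\ge M+1$ up to the right end of the window, where it gives $a\ge\epsilon/2-o(1)$. If $\xi_t\le-M-2$, the same induction backward in time gives $a\le-\epsilon/2+o(1)$ at the left end. Both are impossible. Hence $|\xi_t|\le M+2$ on the middle half of the window, which proves the first assertion.

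\emph{Step 2: there is no reset.} Suppose that infinitely many $t_k$ are resets. Rescale time by $\tau=\sqrt\gamma\,(t-t_k)$. By Step 1, consecutive resets are at least $h/(M+3)$ apart in this scale. The interpolated $\xi$ is uniformly Lipschitz, and so is $u$ between resets. On bounded $\tau$-intervals, the noise contributes $O(\gamma^{1/4}\sqrt{\log t_k})\to0$ to $\xi$.

Along a subsequence, $(u,\xi)$ therefore converges to a bounded trajectory on $\R$ with $|u|\le h$ and $\xi$ continuous. On a discrete set of times containing $0$, $u$ jumps from $h$ or $-h$ to $0$. Between jumps,
\[
u'=\xi,\qquad\xi'=\beta-u .
\]
The energy $\cE=\frac12\xi^2+\frac12(u-\beta)^2$ is constant between jumps. A jump from $h$ raises it by $h(\beta-h/2)>0$. A jump from $-h$ lowers it by $h(\beta+h/2)$.

Suppose there is a jump from $h$. Its velocity $\xi^\circ$ is nonnegative. At time $\tau$ after it, and until the next jump, $u=\beta(1-\cos\tau)+\xi^\circ\sin\tau$. This expression is nonnegative on $[0,\pi]$ and equals $2\beta>h$ at $\pi$. So another jump occurs, again from $h$. Repeating the argument makes $\cE$ unbounded, a contradiction.

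Thus all jumps are from $-h$. Just before one, $\sqrt{2\cE}\ge h+\beta$. If the preceding $2\pi$ units of time contained no jump, $u$ would have attained $\beta+\sqrt{2\cE}>h$. So every jump has a predecessor, and $\cE$ is unbounded backward in time. This is again a contradiction.
\end{proof}

\section{Proof of Lemma~\ref{lem:heat}}\label{app:heat}
\begin{proof}
Put $\xi_t=a_t/\sqrt{\gamma_t}$, $\varphi_t=w_t-\beta_t$ and $\cE_t=\frac12(\xi_t^2+\varphi_t^2)$. Let $t$ be $K$-quiet; this event belongs to $\cF_t$. Then $u_t=w_t$, the variables $\xi_t,\varphi_t,\zeta_t$ are bounded, and $\E_t\zeta_t^2\ge\varsigma:=1/(K\rho^2)$. Write $\Delta$ for the increment from $t$ to $t+1$. By \eqref{eq:scalar}, \eqref{eq:steps} and Assumption~\ref{as:smooth},
\[
\Delta\xi=\sqrt{\gamma_t}\,(\zeta_t-\varphi_t)+O(\gamma_t),\qquad\Delta\varphi=\sqrt{\gamma_t}\,\xi_t+O(\gamma_t),
\]
with deterministic constants. Hence $\Delta\cE=\sqrt{\gamma_t}\,\xi_t\zeta_t+O(\gamma_t)$. Moreover, for a constant $C$,
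\[
\E_t\Delta\cE\ge\gamma_t\big(\varsigma/2-C\sqrt{\cE_t}\big)-O(\gamma_t^{3/2}),\qquad\E_t(\Delta\cE)^2\ge\gamma_t\varsigma\xi_t^2-O(\gamma_t^{3/2}).
\]
For fixed $\Lambda>0$, Taylor expansion gives
\begin{align*}
\E_t\Delta\big(e^{\Lambda\cE}\big)&\ge\gamma_te^{\Lambda\cE_t}\Big(\frac{\Lambda\varsigma}2-C\Lambda\sqrt{\cE_t}+\frac{\Lambda^2\varsigma}2\xi_t^2\Big)-O(\gamma_t^{3/2}),\\
\E_t\Delta\big(\sqrt\gamma\,\xi\varphi\,e^{\Lambda\cE}\big)&=\gamma_te^{\Lambda\cE_t}(\xi_t^2-\varphi_t^2)+O(\gamma_t^{3/2}).
\end{align*}
Define $\Phi_t=e^{\Lambda\cE_t}\big(1-\frac14\Lambda^2\varsigma\sqrt{\gamma_t}\,\xi_t\varphi_t\big)$. Combining the last two relations,
\begin{align*}
\E_t\Delta\Phi&\ge\gamma_te^{\Lambda\cE_t}\Big(\frac{\Lambda\varsigma}2-C\Lambda\sqrt{\cE_t}+\frac{\Lambda^2\varsigma}2\cE_t\Big)-O(\gamma_t^{3/2})\\
&\ge\gamma_te^{\Lambda\cE_t}\Big(\frac{\Lambda\varsigma}2-\frac{C^2}{2\varsigma}\Big)-O(\gamma_t^{3/2}).
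\end{align*}
Since $C$ does not depend on $\Lambda$, we may choose $\Lambda$ so that the last bracket equals $2$. Then $\E_t\Delta\Phi\ge\gamma_t$ at all large $K$-quiet times.

There is a constant $C_K$ that bounds $|\Phi_t|$ and $|\Phi_{t+1}|$ whenever $t$ is $K$-quiet. Let $s'\ge s$ be the first time that is not $K$-quiet. Optional stopping gives $\E_s\sum_{t=s}^{s'-1}\gamma_t\le2C_K$. For large $s$, the stepsizes over $[s,s+T/\gamma_s]$ sum to at least $T/2$. Markov's inequality proves the lemma with $T_K=8C_K$.
\end{proof}

\section{Proof of Lemma~\ref{lem:switch}}\label{app:switch}
\begin{proof}
Let $b=\min\{b_+,b_-\}$ and $\bar c=(c_{i_+}+c_{i_-})/2$. Take $\delta$ small and $s$ large, so that the $o(1)$ terms in Definition~\ref{def:switch} are less than $\frac14\min\{b,c_{i_+}-c_{i_-}\}$ in modulus. We may require the same of the sum of $\nu^T(\zeta_k-\zeta^{i_k})$ over one cycle. All statements below are made up to the exit from the ball, after which we set $\zeta_k=0$.

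Let $t$ be the start of the first cycle. Suppose that $q_t\ge-\bar c$; the other case is symmetric, with $i_-$ in place of $i_+$. With conditional probability $n^{-N\ell_+}$, the next $N\ell_+$ indices all equal $i_+$. On this event, (i)--(iii) and induction show that the next $N$ cycles have type $+$, and that each raises $q$ by at least $b/2$. At the time $t'=t+N\ell_+$ we thus have $q_{t'}\ge Nb/2-\bar c$.

By Azuma's inequality and a union bound, the event
\[
\sum_{k=t'}^{t'+m\ell_+-1}\nu^T\zeta_k\ge-\frac b4(m+N)\qquad\text{for all }m\ge1
\]
fails with conditional probability at most $\sum_{m\ge1}e^{-c(m+N)^2/m}$, for a constant $c>0$. Fix $N$ so large that this sum is at most $1/2$ and $Nb/4-\bar c>C$. On this event, (i), (ii) and induction show that all later cycles have type $+$, and that
\[
q_{t'+m\ell_+}\ge Nb/4-\bar c+mb/2 .
\]
Inside the ball, $|q|\le\|\nu\|\delta/\gamma_s$. The exit therefore occurs within $2\ell_+\|\nu\|\delta/(b\gamma_s)+O(1)$ steps, which is less than $1/\gamma_s$ for small $\delta$. We may take $\pi_0=\frac12n^{-N\max\{\ell_+,\ell_-\}}$.
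\end{proof}

\section{Proof of Theorem~\ref{thm:l0}}\label{app:thml0}
\begin{proof}
We use the following form of the conditional Borel--Cantelli lemma. Let $U$ be a fixed set. Suppose that, for all large $s$, an event determined by the iterations up to time $s+T/\gamma_s$ has probability at least $\pi_0>0$ given $\cF_s$. Then, almost surely, if $x_s\in U$ infinitely often, the event occurs for infinitely many such $s$. To see this, consider successive visits to $U$ whose windows are disjoint.

\emph{Zero coordinates.} For an integer $M\ge1$, let
\[
U_M=\big\{x:\ \|x\|\le M,\ V_j(x)\ge1/M,\ |\partial_jf(x)|\ge\rho h/2+1/M\big\}.
\]
Suppose that a bounded path visits $U_M$ infinitely often. By Lemma~\ref{lem:heat}, almost surely, for every $K$ infinitely many visits $s$ are followed within $T_K/\gamma_s$ steps by a time that is not $K$-quiet. Using \eqref{eq:still}, choose $t_k\to\infty$ such that $t_k$ is not $k$-quiet and $\operatorname{dist}(x_{t_k},U_M)\to0$.

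Along a subsequence, $x_{t_k}$ converges to a point of $U_M$. Lemma~\ref{lem:lock} then shows that $t_k$ is $k$-quiet for all large $k$ in this subsequence, a contradiction. So each $U_M$ is visited only finitely often. It follows that $|\partial_jf(\bar x)|\le\rho h/2$ at every limit point with $V_j(\bar x)>0$. This gives (a) when $\bar x_j=0$.

\emph{Nonzero coordinates.} By Theorem~\ref{thm:main}, Lemma~\ref{lem:l0} and symmetry, it remains to exclude the points $x^*$ that satisfy, for some $k\ge1$,
\begin{equation}\label{eq:bad}
a:=x_j^*=\frac hk,\qquad\frac{(k-1)a}2<\beta:=-\frac{\partial_jf(x^*)}\rho<\frac{ka}2,\qquad V_j(x^*)>0 .
\end{equation}
We check that such a point is a repelling switch, with $\nu$ the $j$-th unit vector.

Near $x^*$, a reset of coordinate $j$ occurs within a bounded number of steps, and we start the cycles at resets. After a reset at $t$, and up to the next reset,
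\[
w_{t+l,j}=\sum_{i=1}^l\big(2x_{t+i,j}-x_{t+i-1,j}\big)=la+o(1).
\]
Put $Z_t=(w_{t+k,j}-h)/(k\gamma_s)$. The cycle has length $\ell_+=k$ if $Z_t>0$, length $\ell_-=k+1$ if $Z_t<0$, and one of these lengths if $Z_t=0$. By \eqref{eq:id}, $Z_t=q_t+O(1)$.

If the first $k$ indices equal $i$, the noise contributes $(l+1)\gamma_s(\zeta^i_j+o(1))$ to $2x_{t+l,j}-x_{t+l-1,j}$. Hence (i) holds with $c_i=c_0+\frac{k+3}2\zeta_j^i$, where $c_0$ does not depend on $i$. Summing \eqref{eq:id} over a cycle gives (ii), with
\[
b_+=k\Big(\beta-\frac{(k-1)a}2\Big)>0,\qquad b_-=(k+1)\Big(\frac{ka}2-\beta\Big)>0 .
\]
The numbers $\zeta^i_j$ have mean zero and are not all equal. The indices of the largest and the smallest of them satisfy (iii).

Lemma~\ref{lem:switch} assigns a radius $\delta(x^*)$ to each point satisfying \eqref{eq:bad}. Countably many of the open balls of radius $\delta(x^*)/2$ cover all these points. If one of these balls is visited infinitely often, then almost surely the iterate infinitely often moves by $\delta(x^*)/2$ within $1/\gamma_s$ steps. This contradicts \eqref{eq:still}, so no such point is a limit point.
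\end{proof}

\section{Proof of Theorem~\ref{thm:card}}\label{app:card}
\begin{proof}
Put $z_t=x_t-x^*$ and $\tilde x_t=2x_t-x_{t-1}$, so that $w_t=u_{t-1}+\tilde x_t$. Let $\nu=(1,-2)^T$, and note that $\nu^Tx^*=0$.

\emph{Step 1: boundedness.} The vector $u_{t-1}$ has a zero entry, so one entry of $w_t$ equals the corresponding entry of $\tilde x_t$. Hence
\[
\|u_t\|=\min_j|w_{t,j}|\le\|\tilde x_t\|_\infty\le2+2\|z_t\|+\|z_{t-1}\| .
\]
We have $H\succeq20I$, $\|\bar u\|<1.2$ and $\|\zeta_t\|=1$. Once $\gamma_t\le1/\|H\|$, equation \eqref{eq:id} gives
\[
\|z_{t+1}\|\le(1-20\gamma_t)\|z_t\|+\gamma_t\big(4.2+2\|z_t\|+\|z_{t-1}\|\big).
\]
From that time on, $\max\{\|z_t\|,\|z_{t-1}\|,4.2/17\}$ is nonincreasing, so all variables are bounded. Consequently $z_t-z_{t-1}=O(\gamma_t)$, and the same inequality yields $\limsup\|z_t\|\le4.2/17<1/4$. After a deterministic time, $x_t$ stays in the ball $U$ of radius $1/4$ around $x^*$. On $U$ we have $0<x_2<x_1<3x_2$, with uniform margins.

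\emph{Step 2: the cycles.} At each step, an entry of $u_t$ is either set to zero or increased by at least $1/2$. After a bounded number of further steps, $u_t$ is therefore nonnegative, and its second entry is set to zero at bounded intervals. Start a cycle at each such time $t$. Then $u_{t+1}=(0,\tilde x_{t+1,2})$, and the next choice is decided by the sign of
\[
w_{t+2,1}-w_{t+2,2}=\tilde x_{t+2,1}-\tilde x_{t+1,2}-\tilde x_{t+2,2}=\nu^Tx_t+O(\gamma_t).
\]
If it is negative, a new cycle starts at $t+2$. If it is positive, a new cycle starts at $t+3$, because $x_1<3x_2$. A tie leads to one of these two outcomes. From the second cycle on, the residuals are those in \eqref{eq:cycles} with $a=x_t$, up to $O(\gamma_t)$. Hence \eqref{eq:av} holds on $U$ with
\[
\bD(x)=\big\{\rho J_\theta x:\ |\theta|\le1,\ \theta\,\nu^Tx=|\nu^Tx|\big\},\qquad J_\theta=\frac{1+\theta}2J_++\frac{1-\theta}2J_- .
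\]

\emph{Step 3: the only possible limit is $x^*$.} Suppose that $x_t\to x^*+z$. By Lemma~\ref{lem:avg}, there is $\theta\in[-1,1]$ with $\theta\,\nu^Tz\ge0$ and
\[
Pz=\bar u-J_\theta x^*=\frac\theta{12}\begin{pmatrix}2\\-3\end{pmatrix},\qquad P:=H+J_\theta\succ0 .
\]
Inverting the $2\times2$ matrix $P$ gives
\[
\nu^Tz=\frac{\theta\,(6P_{11}+7P_{12}+2P_{22})}{12\det P}=-\frac{16\,\theta}{12\det P}.
\]
Here $H$ contributes $20(492-945+452)=-20$ to the bracket, and $J_\theta$ contributes $4$ for every $\theta$. The condition $\theta\,\nu^Tz\ge0$ forces $\theta=0$, and so $z=0$.

\emph{Step 4: $x^*$ is a repelling switch.} Take $\ell_+=3$, $\ell_-=2$ and $Z_t=(w_{t+2,1}-w_{t+2,2})/\gamma_s$. If $i_t=i_{t+1}=i$, the noise contributes $(l+1)\gamma_s(\zeta^i+o(1))$ to $\tilde x_{t+l}$ for $l=1,2$. Thus (i) holds with $c_i=c_0+3\zeta_1^i-5\zeta_2^i$. Since the two noise vectors are $\pm(1,0)^T$, (iii) holds. Finally, $\nu^T(\bar u-J_\pm x^*)=\pm2/3$, which gives (ii) with $b_+=2$ and $b_-=4/3$.

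By Lemma~\ref{lem:switch} and the conditional Borel--Cantelli lemma, almost surely $\|x_t-x^*\|>\delta$ infinitely often. Together with Step 3, this shows that $(x_t)$ almost surely does not converge.
\end{proof}

\end{document}
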